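# Beyond Medians: The Sample Complexity of Learning Mixtures of Two Heavy-Tailed Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Rao learn mixtures of heavy-tailed product distributions over $\mathbf R^n$ from $\tilde O(n^{3/2})$ samples, provided that the medians are far apart. We determine the cost of replacing this promise by the weaker promise that the components have little overlap.

We consider two equally weighted components that are translates of each other. Their coordinate densities are unknown, symmetric and unimodal, with polynomially bounded height and arbitrary tails. Suppose the squared Hellinger distances between the coordinates sum to at least $h^2$. We show that, up to a constant factor, the number of samples must be at least

$$n^{3/2}/h^{6},\qquad n^{9/7}/h^{24/7},\qquad n^{3/2}/h^{9/2},\qquad n/h^{8/3}$$

in the four ranges into which $n^{1/12}$, $n^{1/5}$ and $n^{3/11}$ divide $1\le h\le n^{3/8}$. This holds even with labelled samples and unlimited computation.

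When $h$ is at least polylogarithmic in $n$, we match all four bounds up to logarithmic factors. Our algorithm runs in polynomial time, uses no labels, and is given $h$ and a bound on the scale of the coordinates.

## 1 Introduction

We study how many samples are needed to learn a mixture of product distributions whose coordinates may have no moments. The algorithms of [DHKS05] and [CR08] measure separation by the distance between the medians of the components. For a bounded number of components of comparable weight, Theorem 2 of [CR08] uses $\tilde O(n^{3/2})$ samples. It requires the *effective distance* between the medians to exceed the $\frac34$-radius $R$ of the coordinates by a logarithmic factor.

Medians can greatly understate how different two distributions are. Take the uniform distribution on $[-1,1]^n$ and shift every coordinate by $100/n$. The two cubes are almost disjoint, yet their medians are at distance $O(n^{-1/2})$. A quantity that does register this is the *Hellinger separation* $h$, whose square is the sum of the squared Hellinger distances between corresponding coordinates. Someone who knows the components can classify samples with error at most $e^{-h^2}$. Moreover, $h$ is always at least a constant times the effective distance divided by $R$.

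There are thus two natural ways to improve [CR08]: use fewer samples, or assume only Hellinger separation. We show that for two equally weighted translates with symmetric unimodal coordinates of polynomially bounded density, either improvement is possible, but the two cannot be made together. At polylogarithmic median separation, $\tilde O(n)$ samples suffice. At polylogarithmic Hellinger separation, $\tilde\Theta(n^{3/2})$ samples are necessary and sufficient.

We also find the whole trade-off between samples and separation for this class, up to logarithmic factors. For Gaussians the trade-off is the single power law $n/h^4$, which reaches a constant at $h=n^{1/4}$. With unknown shapes it has four pieces, and reaches a constant only at $h=n^{3/8}$.

### Our Techniques

The first three lower bounds come from one family of densities, staircases with about $s^{1/3}$ randomly placed steps, where $s$ is the sample size. A small shift changes such a density mainly near its steps, and $s$ samples cannot locate them. A learner can still use the median, if it can find the direction of the shift. It can also use samples that happen to land near the same step. We bound these sources of information together, and their competition produces the three regimes. The fourth bound hides informative spikes among heavier, uninformative ones.

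For the algorithm we embed each coordinate separately and then apply a spectral method, as in [CR08]. Our cutting points, however, are chosen from the data. To the right of both modes the two densities decrease together. Their difference can therefore change only where the density of the mixture changes, and such places can be found without labels.

## 2 Related Work

### Heavy-Tailed Mixtures

The problem was introduced in [DHKS05], for symmetric unimodal coordinates. [CR08] removed unimodality and obtained polynomial running time. Both papers assume separated medians. More recently, [KKLZ26] learn mixtures of translates with no minimum separation, but their base distribution is known and has a slowly decaying characteristic function. Here each coordinate has its own unknown shape.

### Other Mixture Models

For two spherical Gaussians, the rate $n/h^4$ follows from [GV19, Nda22], and [Nda22] shows that labels do not improve it. The use of a Gram matrix without its diagonal appears in [Nda22, AFW22]. Our spectral step is a variant of this idea.

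### Location Estimation

Stone [Sto75] showed that, asymptotically, the center of a symmetric density can be estimated as well as if its shape were known. Compton and Valiant [CV25] showed that this fails at finite sample sizes, even for unimodal densities. See [WG26, CS26] for later work on adaptation.

The work closest to ours in technique is [CV25]. We take from it the random step densities of Section 4.1 and the random comb of Section 3.2. That paper estimates a location in one dimension. We need to bound the information about a new sample's label to accuracy $1/n$ per coordinate, with the direction of the shift also hidden.

We use two other known ideas. A level set of the likelihood ratio nearly preserves Hellinger distance [BNOP21, PJL23], and $s$ samples resolve a monotone density into about $s^{1/3}$ pieces [Bir87].

## 3 A Summary of our Results

We first fix some definitions.

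**Distances.** For densities $p,q$, let

$$H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2,\qquad \chi(p,q)=\int\frac{(p-q)^2}{2(p+q)}.$$

Then $H^2\le\chi\le2H^2$, and the total variation distance is at most $\sqrt{2H^2}$. Neither quantity increases when the observation is processed, and $H^2$ is subadditive over products.

**Radius and Effective Distance.** The $\frac34$-radius of a symmetric distribution is the least $r$ such that mass at least $\frac34$ lies within $r$ of its center. As in [CR08], $d_R(x,y)^2=\sum_f\min(R^2,(x^f-y^f)^2)$.

**The Class.** $\mathcal M(n,h,R)$ consists of the mixtures $\frac12D_++\frac12D_-$ of product distributions over $\mathbf R^n$ such that $\sum_fH^2(D_+^f,D_-^f)\ge h^2$ and $D^f_\pm$ has density $g_f(x-m_\pm^f)$, where:

1. $g_f$ is even;
2. $g_f$ has $\frac34$-radius at most $R$;
3. $g_f$ is nonincreasing on $[0,\infty)$;
4. $g_f\le n^5/R$.

Properties (1) and (2) are those of [CR08], and (3) is assumed in [DHKS05]. Changing $R$ only rescales the class.

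**Learning.** An algorithm *learns* a class if, given unlabelled samples from any member, with probability at least $0.9$ it outputs a classifier whose error is at most $0.1$, up to exchanging the two labels.

**Notation.** For a single coordinate with densities $p_\pm$, write $\bar p=(p_++p_-)/2$ and $\nu=(p_+-p_-)/2$. Thus $\chi=\int\nu^2/\bar p$. We write $\bar P(A)$ and $\nu(A)$ for their integrals over $A$. We let $L=\log n$, and $\tilde O,\tilde\Omega$ hide fixed powers of $L$. Running times count arithmetic operations on reals.

### 3.1 Our Results

Define

$$s^*(n,h)=\begin{cases}s_1=n^{3/2}h^{-6},&1\le h\le n^{1/12},\\ s_2=n^{9/7}h^{-24/7},&n^{1/12}\le h\le n^{1/5},\\ s_3=n^{3/2}h^{-9/2},&n^{1/5}\le h\le n^{3/11},\\ s_4=nh^{-8/3},&n^{3/11}\le h\le n^{3/8}.\end{cases}$$

We use $s_1,\dots,s_4$ for these expressions at every $h$. Our main result is the following lower bound.

**Theorem 1** *There is a constant $c>0$ with the following property. Let $1\le h\le n^{3/8}$ and $1\le s\le c\,s^*(n,h)$. Every rule that receives $s$ labelled samples from each component misclassifies a fresh sample with probability at least $0.4$ on some mixture in $\mathcal M(n,h,R)$. In particular, no algorithm learns this class from fewer than $s$ samples.*

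The bound is tight up to logarithmic factors.

**Theorem 2** *There is a constant $C$ such that, for large $n$ and $L^C\le h\le n^{3/8}$, Algorithm* HT-HELLINGER*, given $h$ and $R$, learns $\mathcal M(n,h,R)$ in polynomial time from $O(L^Cs^*(n,h))$ samples.*

For comparison, we record what median separation allows. This follows quickly from our spectral step and random Fourier features [RR07].

**Theorem 3** *There is a constant $C$ such that the following holds for large $n$ and $d\ge L^C$. Consider equally weighted mixtures of two product distributions whose coordinates are symmetric with $\frac34$-radius at most $R$, and whose centers of symmetry satisfy $d_R(m_+,m_-)\ge dR$. Given $d$ and $R$, these can be learned in polynomial time from $O(L^C(1+n/d^4))$ samples.*

### 3.2 Discussions

If either unimodality or the common shape is dropped, no sample size suffices, even when $h^2=n/5$. In both examples below $R=1$, the coordinates are constructed independently, and $M\to\infty$ with $n$ and $s$ fixed.

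**Unimodality.** Cut $[0,1]$ into $M$ pairs of adjacent equal cells, and choose one cell of each pair at random. Let $g$ be the indicator of the chosen cells and their mirror images. Shift one component by one cell. No three consecutive cells are chosen, so $H^2\ge\frac12$.

With probability tending to one, no two of the $2s+1$ observations use the same pair or mirror-image pairs. Their joint law therefore tends in total variation to that of independent uniform points of $[-1,1]$, whatever the labels. The error of every rule tends to $\frac12$.

**Common Shape.** Let

$$p_\pm=\tfrac34\,\mathrm{Unif}[-1,1]+\frac1{4M}\sum_{j=1}^M\mathrm{Unif}[-r_{j,\pm},r_{j,\pm}],$$

where $r_{j,+},r_{j,-}$ are $M^{2j},M^{2j+1}$ in random order. Both densities have properties (1)–(4). Each uniform distribution in the sum puts all but $1/M$ of its mass on its own annulus $r/M<|x|\le r$, so $H^2\ge\frac14-o(1)$. With probability tending to one no index $j$ is used twice, and in that case the observations carry no information about the labels.

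**Scope.** We do not determine the logarithmic factors, or the dependence on the number of components and their weights. The hard densities in the first three regimes have height $O(1/R)$. Only the fourth uses the large heights permitted by property (4).

## 4 Lower Bounds

We draw the pairs $(p_+,p_-)$ for the $n$ coordinates independently from a common prior. Let $Z$ denote the training data in one coordinate, and let $X_\pm$ be a further draw from $p_\pm$. Averaging over the prior, define

$$J=\chi\big(\mathrm{law}(Z,X_+),\mathrm{law}(Z,X_-)\big)=\mathbf E\int\frac{\mathbf E[\nu(x)\mid Z]^2}{\mathbf E[\bar p(x)\mid Z]}\,dx.\tag{1}$$

**Lemma 4** *Averaged over the prior, every rule has error at least $\frac12-\sqrt{nJ/2}$.*

**Proof:** Given the label of the fresh sample, the coordinates are independent. The two conditional laws of all observations thus have squared Hellinger distance at most $nJ$, and total variation distance at most $\sqrt{2nJ}$. □

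Both constructions use the density $\varphi(x)=\frac18\min(1,4/x^2)$. It has no mean, has $\frac34$-radius $4$, and is constant on $[-2,2]$. Its logarithm is $1$-Lipschitz. We take $R=4$ in this section.

### 4.1 Mixtures with Small Separation

Fix an integer $k\ge1$ and $0<\delta\le\frac1{8k}$. Let $a_j=(j-\frac12)/k$. Draw independent $t_1,\dots,t_k$ uniformly from $[\frac1{8k},\frac3{8k}]$, and an independent uniform sign $\sigma$. Set

$$g(x)=\frac{\varphi(x)}2+\frac1{4k}\sum_{j=1}^k\Big(\mathbf 1[|x|\le a_j-t_j]+\mathbf 1[|x|\le a_j+t_j]\Big),$$

and $p_\pm(x)=g(x\mp\sigma\delta)$. Since $\sum_ja_j=k/2$, the function $g$ is a density. It has properties (1)–(3), and $g\le1$.

**Theorem 5** *Every such pair has $H^2(p_+,p_-)\ge\delta/(16k)$. If $s\le k^3$, then*

$$J=O\big(\delta^2\min(1,s\delta^2)+s\delta^3/k^2\big).$$

Let $I_0=\{|x|\ge1\}$ and $I_j=\{(j-1)/k\le|x|<j/k\}$. The $\delta$-neighborhoods of the four jumps $\pm a_j\pm t_j$ are disjoint and lie in $I_j$, up to endpoints. We will use two consequences.

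- On $I_j$ with $j\ge1$, the densities depend only on $\sigma$ and $t=t_j$. They are at least $\frac1{16}$, and all their possible values lie in an interval of length $\frac1{2k}$. The average $\bar p=\bar p_t$ does not depend on $\sigma$. Also $\nu=\sigma v_t$, where $|v_t|=\frac1{8k}$ within $\delta$ of a jump and $v_t=0$ elsewhere.
- On $I_0$, the functions $\bar p$ and $\sigma\nu$ are not random, and $|\nu|\le\delta\bar p$.

We replace the two training sample sizes by independent Poisson variables of mean $s$. Both are at least $s$ with probability at least $\frac14$, and (1) increases with the sample sizes. So this reduces $J$ by at most a factor of $4$.

Now $Z$ is a Poisson process on $\mathbf R\times\{\pm\}$ with intensity $sp_y(x)$. Its restrictions $Z_0,\dots,Z_k$ to the sets $I_j$ are independent given $\sigma$.

Fix $j\ge1$. Let $Q_t^\sigma$ be the density of $Z_j$ given $\sigma$ and $t_j=t$. Let $Q_t^0$ be its density when both labels have intensity $s\bar p_t$. Dropping the subscript means averaging over $t$.

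**Lemma 6** *If $s\le k^3$, then for all $t,t'$ and all signs $\sigma,\sigma'$:*

(a) $\int(Q_t^\sigma)^2/Q_{t'}^{\sigma'}=O(1)$;

(b) $\int(Q_t^+-Q_t^-)^2/Q_{t'}^{\sigma'}=O(s\delta/k^2)$;

(c) $H^2(Q^+,Q^-)=O(s\delta^2/k)$.

**Proof:** Poisson processes with densities $Q_0,Q_1,Q_2$ and intensities $\lambda_0,\lambda_1,\lambda_2$ satisfy

$$\int\frac{Q_1Q_2}{Q_0}=\exp\langle\lambda_1-\lambda_0,\lambda_2-\lambda_0\rangle,\qquad\text{where }\langle a,b\rangle=\int\frac{ab}{\lambda_0}.\tag{2}$$

The set $I_j\times\{\pm\}$ has measure $4/k$. Hence any difference of two of our intensities has squared norm at most $16s\cdot\frac4k\cdot\frac1{4k^2}\le16$. This proves (a).

For (b), let $a,b$ be the intensities of $Q_t^+,Q_t^-$ minus that of the denominator. The integral equals

$$e^{\|a\|^2}+e^{\|b\|^2}-2e^{\langle a,b\rangle}=\sum_{r\ge1}\frac{\|a^{\otimes r}-b^{\otimes r}\|^2}{r!}\le\|a-b\|^2\sum_{r\ge1}\frac{r^216^{r-1}}{r!}.$$

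Moreover, $\|a-b\|^2=O(s\int v_t^2)=O(s\delta/k^2)$.

For (c), Jensen's inequality gives $1/Q^0\le\mathbf E_{t''}[1/Q^0_{t''}]$. The intensity of $Q_t^\sigma$ minus that of $Q^0_{t''}$ is $u_t+w_t$, where

$$u_t(x,y)=s(\bar p_t-\bar p_{t''})(x),\qquad w_t(x,y)=sy\sigma v_t(x).$$

Summing over $y$ shows that every $u$ is orthogonal to every $w$. Expanding the square and using (2),

$$\int\frac{(Q^\sigma-Q^0)^2}{Q^0}\le\mathbf E_{t,t',t''}\Big[e^{\langle u_t,u_{t'}\rangle}\big(e^{\langle w_t,w_{t'}\rangle}-1\big)\Big].$$

The first factor is $O(1)$. The inner product $\langle w_t,w_{t'}\rangle$ is $O(s\delta/k^2)=O(1)$. It vanishes unless $|t-t'|\le2\delta$, which has probability $O(k\delta)$. The right side is therefore $O(s\delta^2/k)$. This bounds $H^2(Q^\sigma,Q^0)$, and the triangle inequality gives (c). □

**Proof:** (Of Theorem 5) The $4k$ jumps give $\chi\ge4k\cdot2\delta\cdot(8k)^{-2}$, which proves the first claim.

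Put $\epsilon=\min(1,s\delta^2)$. The laws of $Z_0$ under the two signs have $H^2=O(s\int_{I_0}\nu^2/\bar p)=O(s\delta^2)$. By Lemma 6(c) and subadditivity, the laws of any subcollection of $Z_0,\dots,Z_k$ under the two signs have $\chi=O(\epsilon)$. In particular $\mathbf E\big[\mathbf E[\sigma\mid Z]^2\big]=O(\epsilon)$, so $I_0$ contributes $O(\delta^2\epsilon)$ to (1).

Now take $x\in I_j$ with $j\ge1$. Let $\Lambda^\sigma$ be the density of $(Z_i)_{i\ne j}$ given $\sigma$. Then $Z$ has density $M=\frac12(Q^+\Lambda^++Q^-\Lambda^-)$, and

$$\mathbf E[\nu(x)\mid Z]=\frac{\mathbf E_t\big[v_t(x)(Q_t^+\Lambda^+-Q_t^-\Lambda^-)\big]}{2M}.$$

Write the difference as $(Q_t^+-Q_t^-)\Lambda^++Q_t^-(\Lambda^+-\Lambda^-)$. For the first term use $2M\ge Q^+\Lambda^+$. For the second use $2M\ge\min(Q^+,Q^-)(\Lambda^++\Lambda^-)$. This gives

$$\int\frac{(Q_t^+\Lambda^+-Q_t^-\Lambda^-)^2}{4M}\le\int\frac{(Q_t^+-Q_t^-)^2}{Q^+}+2\chi(\Lambda^+,\Lambda^-)\sum_\sigma\int\frac{(Q_t^-)^2}{Q^\sigma}.$$

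By Jensen's inequality in the denominators and Lemma 6(a,b), this is $O(s\delta/k^2+\epsilon)$, uniformly in $t$.

The point $x$ is within $\delta$ of a jump with probability at most $8k\delta$, so $\mathbf E_t|v_t(x)|\le\delta$. Minkowski's inequality now yields

$$\mathbf E\big[\mathbf E[\nu(x)\mid Z]^2\big]=O\big(\delta^2(s\delta/k^2+\epsilon)\big).$$

Integrating over $[-1,1]$, where $\bar p\ge\frac1{16}$, completes the proof. □

### 4.2 Mixtures with Large Separation

Let $n$ be large, $w=n^{-4}$, $b=1/(2s)$, and $8/n\le a\le b$. Each coordinate has one of two types, with equal probability.

- A *signal* has $g=(1-a)\varphi+a\,\mathrm{Unif}[-w,w]$ and medians $\pm\sigma w$, for a uniform sign $\sigma$.
- A *decoy* has $g=(1-b)\varphi+b\,\mathrm{Unif}[-2w,2w]$ and both medians zero.

Both types have properties (1)–(4).

**Theorem 7** *Every signal coordinate has $H^2\ge a/2$. Under this prior, every rule has error at least $\frac12-O(\sqrt{ns^3a^4})-O(n^{-2})$.*

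**Proof:** In a signal coordinate, each of $[-2w,0]$ and $[0,2w]$ has mass at least $a$ under one component and at most $w/4$ under the other. Thus $H^2\ge(\sqrt a-\sqrt w/2)^2\ge a/2$.

Replace every shifted copy of $\varphi$ by $\varphi$ itself. This changes the law of all observations by at most $(2s+1)nw=O(n^{-2})$ in total variation. Each observation can now be generated, by a fixed rule, from one of three symbols: background, left spike, or right spike. We may reveal these symbols.

Let $M_0$ be the law of the $2s$ training symbols for a decoy, and $M_\sigma$ their law for a signal of sign $\sigma$. A background test symbol contributes nothing to $J$. For a spike test symbol, the two joint laws differ by $\frac a4|M_+-M_-|$, and both are at least $\frac b4M_0$. With $z=(1-a)^2/(1-b)$, we obtain

$$J\le\frac{a^2}{b}\sum\frac{(M_+-M_-)^2}{M_0}=\frac{2a^2}b\Big[\Big(z+\frac{2a^2}b\Big)^{2s}-z^{2s}\Big].$$

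Since $z+2a^2/b\le1+4b=1+2/s$, the bracket is $O(sa^2/b)$. Hence $J=O(s^3a^4)$, and Lemma 4 applies. □

### 4.3 Combining the Constructions

**Proof:** (Of Theorem 1) Since $1\le s\le cn^{3/2}$, choosing $c$ small ensures that $n$ is large.

Suppose $h\le n^{3/11}$. Then $s^*=\min(\max(s_1,s_2),s_3)$. Take $k=\lceil s^{1/3}\rceil$ and $\delta=16kh^2/n$. We have $k\delta=O((s/s_3)^{2/3})\le\frac18$. By Theorem 5, every resulting mixture lies in $\mathcal M(n,h,4)$, and

$$nJ=O\Big(\min\big\{(s/s_1)^{2/3},(s/s_2)^{7/3}\big\}+(s/s_3)^{4/3}\Big)=O(c^{2/3}).$$

Lemma 4 gives error at least $0.4$.

Suppose $h>n^{3/11}$. Take $a=8h^2/n$, so that $sa\le8c\le\frac12$ and $ns^3a^4=O((s/s_4)^3)$. Theorem 7 gives average error at least $0.45$. With probability at least $0.99$ there are at least $n/4$ signal coordinates, and then the mixture lies in the class. So some member of the class has error at least $0.4$.

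Finally, the labelled data can simulate $s-1$ unlabelled samples and one more sample $x'$ with a uniform known label $y'$. If a learner outputs $\hat y$, then $\hat y(x)\hat y(x')y'$ is the label of $x$ with probability at least $0.9\cdot0.82>0.6$. This contradicts the bound just proved. □

## 5 An Embedding with Data-Dependent Cutting Points

In this section we fix one coordinate, scale so that $R=1$, and assume $n$ is large. For a map $\Phi:\mathbf R\to\mathbf R^q$, let $\Sigma=\int\Phi\Phi^\top\bar p$ and define

$$S=\Big\|\int\Phi\,\nu\Big\|^2,\qquad\alpha=\|\Sigma\|,\qquad N=\|\Sigma\|_F^2,\qquad\Gamma=\sup_x\|\Phi(x)\|^2.$$

The first quantity measures the separation of the embedded centers, and the others measure noise. Under concatenation of maps, $S$ is additive, while $\alpha$, $\sqrt N$ and $\Gamma$ are subadditive. For $\alpha$ and $\sqrt N$, this holds because $\Sigma$ has the same nonzero eigenvalues as the operator on $L^2(\bar P)$ with kernel $\langle\Phi(x),\Phi(x')\rangle$, and kernels add.

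**Theorem 8** *Let $p_\pm$ be translates of a density with properties (1)–(4). Let $\frac1{2n}\le\tau\le1$, $L^2\le s\le n^2$ and $\kappa=\min(1,s^{2/3}\tau)$. From $s$ samples of $\bar p$ one can compute in polynomial time two maps of polynomial dimension such that, with probability at least $1-n^{-2}$:*

1. *The* coarse *map has $\alpha,\Gamma/s=\tilde O(1)$ and $N=\tilde O(1+\kappa^2s^{1/3})$. If $\chi\ge\tau\ge L^4/s$, it has $S=\tilde\Omega(\kappa\chi)$.*
2. *The* fine *map has $\alpha,\Gamma/s=\tilde O(1+\frac1{s\tau})$ and $N=\tilde O(s^{1/3}+s^{-1/3}\tau^{-1}+(s\tau)^{-2})$. If $\chi\ge\tau$, it has $S=\tilde\Omega(\chi)$.*

For the analysis only, choose the origin and the names of the labels so that $p_\pm(x)=g(x\mp\delta)$ with $\delta\ge0$. Then $\nu\ge0$ on $(0,\infty)$. Both densities are nonincreasing on $(\delta,\infty)$, so

$$|\nu(x)-\nu(x')|\le|\bar p(x)-\bar p(x')|\qquad\text{for }x,x'>\delta.\tag{3}$$

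Below, $\eta$ ranges over the powers of two in $[1/n,1]$, and $\rho$ over those in $[n^{-2},2n^5]$.

**Lemma 9** *If $\chi\ge\tau$, then for some $\eta,\rho$ the set*

$$E=\{x>\delta:\ \nu(x)\ge\eta\bar p(x),\ \rho/2<\bar p(x)\le\rho\}$$

*satisfies $\eta^2\bar P(E)=\Omega(\chi/L^2)$.*

**Proof:** The function $(\sqrt{p_+}-\sqrt{p_-})^2$ is even. Its value at $x\in[0,\delta]$ is at most its value at $2\delta-x$, because $g(\delta-x)\ge g(\delta+x)\ge g(3\delta-x)$. Hence $\int_\delta^\infty\nu^2/\bar p\ge\chi/8$.

We claim that the part where $\bar p>n^{-2}$ still contributes $\Omega(\chi)$. Suppose $\delta\le1$. The remaining part is a half-line starting at some $x_0$, and it contributes at most

$$\int_{x_0}^\infty\nu=\frac12\int_{x_0}^{x_0+2\delta}p_+\le2n^{-2}=o(\chi).$$

Suppose $\delta>1$. Property (2) gives $\nu([\delta,\delta+1])\ge\frac18$. Removing the points with $\bar p\le n^{-2}$ loses at most $n^{-2}$ of this. By Cauchy–Schwarz the rest contributes $\Omega(1)$, which proves the claim.

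Points with $\nu<2\bar p/n$ contribute at most $4n^{-2}$. The others fall into $O(L^2)$ dyadic classes according to $\nu/\bar p$ and $\bar p$. Take the class with the largest contribution. □

### 5.1 Cutting the Line

**Blocks.** For each $\eta$, let $r=\lceil C_1L/\eta^2\rceil$ and $\mu=r/(s+1)=\Theta(L/(s\eta^2))$. Cut the line at every $r$-th order statistic of the sample, and call the resulting intervals *$\eta$-blocks*. If $r>s$ there is just one block.

For a large constant $C_1$, the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities give the following with probability at least $1-n^{-2}$.

- For every $\eta$, each bounded block has mass between $e^{-\eta/100}\mu$ and $e^{\eta/100}\mu$, and each unbounded block has mass at most $2\mu$.
- The empirical distribution function has error at most $L/\sqrt s$.
- Some sample lies in $[\delta-1,\delta+1]$.

We assume these from now on. The *height* of a block is $\mu$ divided by its length, or zero if the block is unbounded. Its *level* is $\log(\text{height}+n^{-3})$.

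**Segments.** Group the $\eta$-blocks from left to right into *segments*. Start a new segment whenever a block's level differs by more than $\eta/20$ from that of the first block of the current segment. *Mark* the first and last block of each segment.

**Pieces.** Group the unmarked blocks of each segment, from right to left, into *pieces* of $1,2,4,\dots$ blocks. The last piece may be shorter.

In the analysis, we call the block containing $\delta$ and the next block, if there is one, *blind*.

**Lemma 10** *The number $K$ of segments is $O(\min(L/\eta,1+s\eta^2))=O(Ls^{1/3})$.*

**Proof:** There are at most $1+s\eta^2$ blocks. Each function $\log(p_\pm+n^{-3})$ is unimodal with range $O(L)$, by property (4). Since $\log(e^u+e^v)$ is Lipschitz, $F=\log(\bar p+n^{-3})$ has total variation $O(L)$.

The level of a bounded block is within $\eta/100$ of a number between the infimum and supremum of $F$ on that block. So whenever two consecutive segments begin with bounded blocks, $F$ varies by $\Omega(\eta)$ on the interval spanned by those blocks. Each point lies in at most two such intervals. Hence $K=O(L/\eta)$. □

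Let $\Phi^{(1)}_\eta$ have one coordinate for each piece. For a piece of $m$ blocks, this coordinate is its indicator divided by $\sqrt{m\mu}$.

**Lemma 11** *The map $\Phi^{(1)}_\eta$ has $\alpha\le2$, $N=\tilde O(s^{1/3})$ and $\Gamma=O(s)$. If $E_0$ is the part of $E$ in blocks that are neither marked nor blind, then $S=\Omega(\eta^2\bar P(E_0))$.*

**Proof:** The matrix $\Sigma$ is diagonal, with $O(LK)$ entries, each at most $2$. Also $\Gamma\le1/\mu$. This gives the noise bounds.

Consider a segment containing a point $x\in E_0$. Let $V$ be the union of its unmarked blocks to the right of the blind blocks. The two blocks adjacent to $V$ belong to the same segment and lie to the right of $\delta$. By monotonicity, the values of $\bar p$ on $V$ lie between its averages on these two blocks, where an unbounded block has average zero. Thus $F$ varies on $V$ by at most $\eta/10+\eta/50$.

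Since $\bar p(x)>n^{-2}/2$, it follows that $|\bar p(x')-\bar p(x)|\le\eta\bar p(x)/4$ for all $x'\in V$. By (3), $\nu\ge\eta\bar p/2$ throughout $V$.

Because the pieces double from the right, those contained in $V$ cover at least half of its blocks. They contribute $\Omega(\eta^2\bar P(V))$ to $S$. Sum over the segments. □

### 5.2 The Coarse Map

Number the marked blocks from left to right. Let $\Phi_\eta^{(2)}$ have one coordinate for each dyadic range of these numbers. This coordinate is the indicator of the union of the corresponding blocks, divided by $\sqrt{K\mu}$. The coarse map is the concatenation of $\sqrt\kappa\,\Phi^{(1)}_\eta$ and $\Phi^{(2)}_\eta$ over all $\eta$.

**Proof:** (Of Theorem 8, part 1) The marked blocks have total mass at most $4K\mu$. On them $\|\Phi_\eta^{(2)}\|^2=O(L/(K\mu))$, and elsewhere the map vanishes. So it has $\operatorname{tr}\Sigma=O(L)$ and $\Gamma=\tilde O(s)$. With Lemma 11, this gives the noise bounds.

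Take $\eta$ and $E$ from Lemma 9. If $\chi\ge L^4/s$, then the blind blocks have mass at most

$$4\mu=O\Big(\frac L{s\eta^2}\Big)\le\frac{\bar P(E)}3.\tag{4}$$

If $\bar P(E_0)\ge\bar P(E)/3$, Lemma 11 gives $S=\tilde\Omega(\kappa\chi)$.

Otherwise, the marked blocks to the right of the blind blocks contain a third of the mass of $E$. Since $\nu\ge0$ on them, its integral over their union is at least $\eta\bar P(E)/3$. That union consists of $O(L)$ disjoint dyadic ranges. By Cauchy–Schwarz,

$$S=\Omega\Big(\frac{\eta^2\bar P(E)^2}{LK\mu}\Big)=\tilde\Omega\Big(\frac{s\chi^2}K\Big)=\tilde\Omega(s^{2/3}\tau\chi).\qquad\square$$

### 5.3 The Fine Map

Let $I$ be the interval on which the empirical distribution function is within $2L^2/\sqrt s$ of $\frac12$. Call the $\eta$-blocks meeting $I$, and the next block to their right, *central*. Their total mass is $O(L^2/\sqrt s+\mu)$.

For each pair $\eta,\rho$, let $W$ be the set of points that

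(i) lie in a marked or central $\eta$-block;

(ii) lie in a $1$-block which has height at most $2\rho$, or whose right neighbor does; and

(iii) are within $3n^2$ of a sample.

Put $\gamma=\tau/(\eta L^4)$, and divide the line into cells of length $\gamma/\rho$. The map $\Phi^{(3)}_{\eta,\rho}$ has a coordinate $\mathbf 1_{A\cap W}/\sqrt\gamma$ for each cell $A$ meeting $W$. By (iii), there are polynomially many. The fine map is the concatenation of all the $\Phi^{(1)}_\eta$ and $\Phi^{(3)}_{\eta,\rho}$.

**Proof:** (Of Theorem 8, part 2) We first bound the noise. The set $\{\bar p>8\rho\}$ is covered by the two intervals $\{p_\pm>8\rho\}$. A $1$-block inside either interval has height greater than $2\rho$. Hence at most six blocks satisfying (ii) meet these intervals, and $\bar P(W\cap\{\bar p>8\rho\})=O(L/s)$. The remaining part of each cell has mass at most $8\gamma$.

Since $\Sigma$ is diagonal, $\Phi^{(3)}_{\eta,\rho}$ has

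$$\alpha=O\Big(1+\frac L{s\gamma}\Big),\qquad N=O\Big(\frac{\bar P(W)}\gamma+\frac{L^2}{s^2\gamma^2}\Big),\qquad\Gamma\le\frac1\gamma.$$

By Lemma 10, $\bar P(W)=\tilde O(\min(1,\frac1{s\eta^3})+s^{-1/2})$. Therefore

$$\frac{\bar P(W)}\gamma=\tilde O\Big(\frac{\min(\eta,\frac1{s\eta^2})+s^{-1/2}}\tau\Big)=\tilde O(s^{-1/3}\tau^{-1}).$$

Together with $\gamma\ge\tau/L^4$ and Lemma 11, this proves the noise bounds.

Now take $\eta,\rho,E$ from Lemma 9. If $\chi\ge L^4/s$, the blind blocks satisfy (4). If $\chi<L^4/s$, we use

$$\bar P([0,\delta])=\frac12\int_0^{2\delta}g\le\frac12\int_{-\delta}^\delta g=\int_0^\infty\nu\le\sqrt\chi.$$

Since zero is a median of $\bar p$, this shows that $\delta\in I$, so the blind blocks are central.

In both cases, a third of the mass of $E$ lies either in $E_0$ or in marked and central blocks. In the former situation Lemma 11 finishes the proof, so assume the latter.

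Let $I_\rho=\{x>\delta:\rho/2<\bar p(x)\le\rho\}$. By monotonicity, this is an interval inside $[\delta,\delta+2n^2]$, and all its points satisfy (ii) and (iii). Discard the cells containing an endpoint of $I_\rho$, of a marked block, or of the union of the central blocks. Also discard the cells inside $I_\rho$ on which $\bar p$ falls by more than $\eta\rho/4$.

This discards $O(L/\eta)$ cells. Each cell contains at most $\gamma$ of the mass of $E$, so the mass lost is $O(\tau/(\eta^2L^3))=o(\bar P(E))$.

Thus $\Omega(\bar P(E)/\gamma)$ remaining cells meet $E$ and lie entirely in $W\cap I_\rho$. By (3), $\nu\ge\eta\rho/4$ throughout each of them. Each contributes at least $\eta^2\gamma/16$ to $S$, so $S=\Omega(\eta^2\bar P(E))=\tilde\Omega(\chi)$. □

## 6 Applications: Learning Mixtures

We now combine the embedding with a singular value decomposition. The algorithm is given in Figure 1.

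> **HT-HELLINGER**$(h,R)$
>
> 1. Rescale so that $R=1$. Set $s=\lceil L^Cs^*(n,h)\rceil$ and $\tau=h^2/(2n)$.
> 2. From $s$ samples, compute for each coordinate $f$ the map $\Phi_f$ of Theorem 8: the coarse map if $h\le n^{1/5}$, and the fine map otherwise. Let $\Phi(x)=\Phi_1(x^1)\oplus\dots\oplus\Phi_n(x^n)$.
> 3. Form two matrices $X,Y$ with $s$ rows each. Every row is $\frac12(\Phi(x)-\Phi(x'))$ for a fresh pair of samples.
> 4. Let $\hat u$ be a top unit left singular vector of $XY^\top$, and let $\ell(x)=\langle X^\top\hat u,\Phi(x)\rangle$.
> 5. Classify $x$ by comparing $\ell(x)$ with the average of $\ell$ over $s$ fresh samples.

Figure 1: Algorithm for Hellinger Separation

### 6.1 The Spectral Step

For the concatenated map $\Phi$, let $S$ and $N$ be the sums of the corresponding quantities over the coordinates. Let $\alpha$ and $\Gamma$ be the maxima.

**Lemma 12** *Fix maps $\Phi_f$ of polynomial dimension and an equally weighted mixture of two product distributions. If $L\le s\le n^2$ and*

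$$S\ge L^3\big(\alpha+\sqrt{N/s}+\Gamma/s\big)>0,\tag{5}$$

*then with probability $1-o(1)$, Steps 3–5 produce a classifier with error $o(1)$, up to exchanging the labels.*

We use three inequalities for independent random $q\times q$ matrices $T_i$, with $q\ge2$.

- If the $T_i$ are positive semidefinite with norm at most $b$, then $\Pr[\|\sum T_i\|\ge t]\le q2^{-t/b}$ for $t\ge2e\|\sum\mathbf ET_i\|$ [Tro12].
- If they are positive semidefinite, then $\mathbf E\|\sum T_i\|=O(\|\sum\mathbf ET_i\|+\log q\cdot\mathbf E\max\|T_i\|)$ [Tro16].
- If they are centered, and $\sum\mathbf ET_iT_i^\top$ and $\sum\mathbf ET_i^\top T_i$ have norm at most $v$, then $\mathbf E\|\sum T_i\|=O(\sqrt{v\log q}+\log q\,(\mathbf E\max\|T_i\|^2)^{1/2})$ [Tro16].

**Proof:** Let $\theta$ be half the difference of the embedded centers, so that $\|\theta\|^2=S$. Condition on the labels in Step 3. Then $X=u\theta^\top+U$ and $Y=v\theta^\top+V$, where $u,v\in\{0,\pm1\}^s$. With probability $1-o(1)$, both $u$ and $v$ have squared norm at least $s/4$.

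Let $U_f,V_f$ be the columns belonging to coordinate $f$. The rows of all these matrices are independent and centered. Each row has covariance at most $\Sigma_f$ and squared norm at most $4\Gamma$.

Put $\beta=s\alpha+L\Gamma$. The first inequality and a union bound give $\mathbf E\max_f\|U_f\|^4=O(\beta^2)$, and likewise for $V_f$. Now expand

$$XY^\top-Suv^\top=u(V\theta)^\top+(U\theta)v^\top+\sum_fU_fV_f^\top.$$

Both $\mathbf E\|U\theta\|^2$ and $\mathbf E\|V\theta\|^2$ are at most $s\alpha S$. The two variance matrices of $U_fV_f^\top$ are diagonal, with entries at most $s\|\Sigma_f\|_F^2$. By the third inequality and (5), the expected norm of the right side is

$$O\big(s\sqrt{\alpha S}+\sqrt{LsN}+L\beta\big)=o(sS).$$

So with probability $1-o(1)$ we have $|\langle\hat u,u\rangle|=(1-o(1))\|u\|$ and $\|U\theta\|=o(S\sqrt s)$. The means of $\ell$ under the two components then differ by $2|\hat u^\top(Su+U\theta)|=\Omega(S\sqrt s)$.

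Let $\Sigma$ be block diagonal with blocks $\Sigma_f$. Under either component, the variance of $\ell$ is at most

$$2\|X\Sigma X^\top\|\le4s\alpha S+4\Big\|\sum_fU_f\Sigma_fU_f^\top\Big\|.$$

The last sum has a diagonal expectation with entries at most $N$. By the second inequality, its expected norm is $O(N+L\alpha\beta)$. By (5), the variance is therefore $o(sS^2)$ with probability $1-o(1)$.

The standard deviations are thus negligible compared with the gap between the means. Since the weights are equal, the threshold in Step 5 differs from their midpoint by a negligible fraction of this gap, with probability $1-o(1)$. Chebyshev's inequality completes the proof. □

### 6.2 Hellinger Separation

**Proof:** (Of Theorem 2) With probability at least $1-1/n$, Theorem 8 holds for every coordinate. The coordinates with $\chi_f\ge\tau$ have $\sum_f\chi_f\ge h^2/2$. It remains to check (5). The powers of $L$ hidden below do not depend on $C$.

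Suppose $h\le n^{1/5}$. Then $s\ge L^C\max(s_1,s_2)$. Since $s_2h^2/n=(n/h^5)^{2/7}\ge1$, we have $s\tau\ge L^4$. Theorem 8 gives $S=\tilde\Omega(\kappa h^2)$, and

$$\frac{\alpha+\sqrt{N/s}+\Gamma/s}S=\tilde O\Big(\frac1{\kappa h^2}+\frac{\sqrt{n/s}}{\kappa h^2}+\Big(\frac{s_1}s\Big)^{1/3}\Big).$$

If $\kappa<1$, the first two terms equal $2(s_1/s)^{2/3}$ and $2(s_2/s)^{7/6}$. If $\kappa=1$, the first is at most $L^{-2C}$ and the second is at most the third.

Suppose $h>n^{1/5}$. Then $s\ge L^C\max(s_1,s_3,s_4)$ and $S=\tilde\Omega(h^2)$. The same ratio is

$$\tilde O\Big(\frac1{h^2}+\frac n{sh^4}+\Big(\frac{s_1}s\Big)^{1/3}+\Big(\frac{s_3}s\Big)^{2/3}+\Big(\frac{s_4}s\Big)^{3/2}\Big),$$

and $n/h^4\le s_4$.

In both cases the ratio is $\tilde O(L^{-C/3})$. So (5) holds for a large enough constant $C$, and Lemma 12 applies. The algorithm uses $6s$ samples. □

### 6.3 Median Separation

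**Proof:** (Of Theorem 3) Let $R=1$ and $\Delta_f=m_+^f-m_-^f$. Use $\Phi_f(x)=(\cos\omega_fx,\sin\omega_fx)$, with independent $\omega_f$ uniform on $[0,1]$. Then $\alpha,\Gamma\le1$ and $N\le n$.

By symmetry, the embedded centers in coordinate $f$, viewed as complex numbers, are $r_\pm e^{i\omega_fm_\pm^f}$ with $r_\pm$ real. The radius bound gives $r_+\ge\frac34\cos1-\frac14>\frac17$. Their distance is therefore at least $|\sin\omega_f\Delta_f|/7$.

We have $\mathbf E\sin^2(\omega_f\Delta_f)=\Omega(\min(1,\Delta_f^2))$. By the Chernoff bound, $S=\Omega(d^2)$ with probability $1-o(1)$. Lemma 12 now applies with $s=\lceil L^C(1+n/d^4)\rceil$. □

This map has $S_f\le\chi_f$, by Cauchy–Schwarz. Averaging over the $\omega_f$ therefore also proves the comparison $\sum_fH^2(D_+^f,D_-^f)=\Omega(d_R(m_+,m_-)^2/R^2)$ stated in the introduction.
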